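# An inequality for uniform relative deviations of weighted averages, and optimal discretization of $L_p$ norms for $p>2$

Claude

*Autonomous unpublished manuscript*

Key words: relative deviations, covering numbers, partial coloring, subspaces of $L_p$, empirical risk minimization.

## Abstract

We prove a relative deviation inequality, with no covering number in the bound, for suitably weighted averages of $p$-th powers of linear functions, $p>2$. It implies that every $d$-dimensional subspace of $L_p$ embeds with distortion $1+\epsilon$ in $\ell_p^n$ with $n\le C_p\,d^{p/2}\epsilon^{-2}\log^3(2/\epsilon)$. This removes the factor $\log d$ from the bound of Bourgain, Lindenstrauss, and Milman (1989), and the dependence on $d$ is optimal. We apply the inequality to empirical loss minimization.

## 1 Introduction

Let $P$ be a probability distribution on a set $\mathcal X$, and let $\mathcal F$ be a class of functions from $\mathcal X$ to $[0,1]$. We ask how many points an average $Q(f)=\sum_{i=1}^n q_if(x_i)$ needs in order to satisfy

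$$|Q(f)-P(f)|\le\beta\,(P(f)+\nu)\qquad\text{for all } f\in\mathcal F. \tag{1}$$

For a single function, the sample average of order $1/(\nu\beta^2)$ independent points will do. The inequalities of Vapnik and Chervonenkis (1974), Pollard (1986), and Haussler (1992) extend this to a class, at the price of a further factor, the logarithm of a covering number. Bartlett and Lugosi (1999) gave a unified treatment based on covers in the empirical maximum distance $d_\infty$. They noted that, for worst-case distributions, these cost only logarithmic factors more than $d_1$ covers.

Here we ask how much of this price remains when the points and weights may be chosen. We take $\mathcal X$ to be the unit ball of a separable real Hilbert space, and

$$\mathcal F_p=\{f_\theta:\|\theta\|\le1\},\qquad f_\theta(x)=|\langle\theta,x\rangle|^p.$$

Up to scaling, this contains the loss classes of linear and kernel regression with the $p$-th power loss.

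The version of this question without the offset $\nu$ is classical. Given a $d$-dimensional subspace $E$ of $L_p(\mu)$, one seeks points $\omega_i$ and weights $\lambda_i\geq0$ such that

$$(1-\epsilon)\int|g|^p\,d\mu\le\sum_{i=1}^n\lambda_i|g(\omega_i)|^p\le(1+\epsilon)\int|g|^p\,d\mu\qquad\text{for all }g\in E. \tag{2}$$

For $p\le2$ the right order of $n$ is $d$. This is due to Batson, Spielman, and Srivastava (2012) for $p=2$, and to Reis and Rothvoss (2026) for $p=1$. For $0<p\le2$, see arXiv:2612.13781.

For $p>2$, order $d^{p/2}$ points are necessary (Bennett et al., 1977). Improving on Schechtman (1987), Bourgain, Lindenstrauss, and Milman (1989) showed that

$$n\le C(p,\epsilon)\,d^{p/2}\log d$$

points suffice. Ledoux and Talagrand (1991, Chapter 15) obtained $C_p\,\epsilon^{-2}d^{p/2}\log^2d\,\log(d/\epsilon)$. Schechtman (2011) removed the logarithm for even integers $p$, by an algebraic reduction to $p=2$. To our knowledge it has not been removed for any other $p>2$. See Johnson and Schechtman (2001) for a survey of the earlier work.

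In this paper we remove it for every $p>2$. The logarithm comes from $d_\infty$ covers: on $m$ points, a $\rho$-cover of the linear functions may need about $m^{1/\rho^2}$ elements. We show that, for functions with a small mean, the elements of a cover can be cut into disjointly supported pieces of a special kind. Once one point of each piece is given, the pieces can be described by a number of bits that does not depend on $m$. A partial coloring argument does not charge for these initial points. Section 2 contains the inequality and its consequence for (2), and Section 3 gives an application to regression.

## 2 The inequality

**Theorem 1** *For every $p>2$ there is a constant $C_p$ with the following property. Let $P$ be a distribution on $\mathcal X$, $\nu\in(0,1]$, and $\beta\in(0,1)$. Then there is a probability distribution $Q$ supported on*

$$n\le \frac{C_p}{\nu\beta^2}\log^3\frac2\beta$$

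*points such that (1) holds for $\mathcal F_p$. The points may be selected from a sufficiently large i.i.d. sample from $P$.*

The main new ingredient is the decomposition in Step 2, together with its use in Steps 3 and 4. The other tools are borrowed. The tree count in Step 1 is standard in cluster expansions (Kotecký and Preiss, 1986). Zhang (2002) used perceptron updates to construct $d_\infty$ covers. The splitting by level sets follows Bourgain, Lindenstrauss, and Milman (1989), and sparsification by repeated partial coloring follows Reis and Rothvoss (2020, 2026).

**Proof.** Throughout, $C$ and $c$ denote positive constants depending only on $p$, which may change from line to line. In Steps 1–5 we fix $x_1,\dots,x_m\in\mathcal X$ and $K\ge1$, and put

$$\mathcal V=\Big\{v=(\langle\theta,x_i\rangle)_{i\le m}:\ \|\theta\|\le1,\ \sum_i|v_i|^p\le K\Big\}.$$

A *code* on a finite set $I$ is a countable indexed family of nonzero vectors $h\in\mathbb R^I$, called words, with lengths $\ell(h)$ satisfying

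$$\sum_{h:\,h_i\ne0}e^{-\ell(h)}\le1\qquad\text{for every }i\in I. \tag{3}$$

This is Kraft's inequality, imposed separately at each coordinate.

A set of vectors is *$(N,H,r)$-coded* if there is a code, with words supported on at most $r$ coordinates, such that each vector in the set is a sum of at most $N$ words of total length at most $H$. Repetitions are allowed. The set is *disjointly* so coded if the words in each sum have disjoint supports.

Restricting to a subset of $I$, and dropping the words that vanish, preserves these properties. In the disjoint case, so does applying to every coordinate a function that vanishes at zero.

STEP 1. (a) Let $(E_h)$ be a countable family of nonempty subsets of $I$ of size at most $r$, with $\sum_{h:\,i\in E_h}e^{-\ell(h)}\le1$ for all $i$. Call a finite multiset $\mathcal C$ of indices a *cluster* if the intersection graph of its sets is connected, and put
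$$\ell(\mathcal C)=\sum_{h\in\mathcal C}\big(\ell(h)+\log 4r\big).$$
Then, for every $i$, the sum of $e^{-\ell(\mathcal C)}$ over the clusters whose union contains $i$ is at most one.

(b) Let $\mathcal G_1$ and $\mathcal G_2$ be $(N_1,H_1,r)$-coded and $(N_2,H_2,r)$-coded, and let $N=N_1+N_2$. Let $\Phi:\mathbb R^2\to\mathbb R$, with $\Phi(0,0)=0$, act coordinatewise. Then any set of vectors $\Phi(g_1,g_2)$, $g_j\in\mathcal G_j$, with supports of size at most $r'$ is disjointly $(N,\ H_1+H_2+N\log 8r,\ r')$-coded.

PROOF: (a) Consider ordered rooted trees, labeled by indices $h$, in which the set of each child meets the set of its parent. Give a tree the weight $\prod e^{-\ell(h)}/(4r)$, the product running over its vertices. Let $Z_u$ be the maximum over $i$ of the total weight of the trees with at most $u$ generations whose root set contains $i$. Then $Z_0=0$ and

$$Z_{u+1}\le\frac1{4r}\sum_{k\ge0}(rZ_u)^k.$$

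By induction, $Z_u\le1/(2r)$ for all $u$. Every cluster whose union contains $i$ is the multiset of labels of such a tree, which proves (a).

(b) Take the disjoint union of the two codes, add $\log2$ to all lengths, and apply (a) to the supports. To each cluster associate the vector $\Phi(g_1',g_2')$, where $g_j'$ is the sum of its words from the $j$-th code. Keep the nonzero vectors with support size at most $r'$. By (a), they form a code. The words representing $g_1$ and $g_2$ split into connected components. The vectors associated with these components have disjoint supports and add up to $\Phi(g_1,g_2)$.

STEP 2. Let $L\ge1$ and $B\ge2^{L+1}$ be integers, and let $\delta,\tau\in(0,1)$. There exist a set $I$ of at least $(1-\delta)m$ indices, vectors $w_i^j$ $(i\in I,\ 0\le j\le L)$ in a Hilbert space, and $I\times I$ matrices $S_1,\dots,S_L$ with the following properties.

(i) $\|w_i^j\|^2\le\sigma_j^2:=2(L+1)8^L/(\delta B^j)$.

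(ii) For each $v\in\mathcal V$ there is a $z$ with $\|z\|\le1$ and $|v_i-\langle w_i^0,z\rangle|\le\tau$ for all $i\in I$.

(iii) $|\langle w_i^{j-1}-w_i^j,\,w_k^{j-1}\rangle-S_j(i,k)|\le\tau^2$ for $i,k\in I$ and $1\le j\le L$.

(iv) Each row and each column of $S_j$ has at most $s_j$ nonzero entries, where
$$\log s_j\le C(p,L)\,B^j\log\frac{2K}{\delta\tau}.$$

PROOF: Let $\mathcal D_s$ be the set of real $m\times m$ matrices whose entries are at most $1/s$ in absolute value, and whose rows and columns have $\ell_1$ norm at most one. This set is compact, convex, symmetric, and closed under transposition. Moreover, $\mathcal D_s\mathcal D_{s'}\subset\mathcal D_{\max(s,s')}$. Define a norm on matrices by

$$[M]_s=\max_{T\in\mathcal D_s}\frac1m\sum_{i,k}T_{ik}M_{ik}.$$

For $m$-tuples of vectors $V,V'$, write $(V,V')=\frac1m\sum_i\langle V_i,V_i'\rangle$ and $|V|^2=(V,V)$. Let $G(V,V')$ be the matrix with entries $\langle V_i,V_k'\rangle$. Matrices act on tuples by $(TV)_i=\sum_kT_{ik}V_k$. The tuple $X=(x_i)$ satisfies $|X|\le1$. Put

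$$A=\frac{4^{L+1}L(L+1)}{\delta\tau^2},\qquad s_j=\Big\lceil K\big(LA^{3B^j}/\tau\big)^p\Big\rceil.$$

These numbers $s_j$ increase with $j$ and obey the bound in (iv). For $l\in\mathbb Z^L$, let $V(l)$ be the element of least norm in the compact convex set

$$\Big\{X-\sum_{q=1}^LA^{l_q}T_qX:\ T_q\in\mathcal D_{s_q}\Big\}. \tag{4}$$

Then $|V(l)|\le1$, and $(V(l),V)\ge|V(l)|^2$ for every $V$ in (4). We use this twice. First, the sets (4) increase with $l$, so for $l'\le l$ coordinatewise,

$$|V(l')-V(l)|^2\le|V(l')|^2-|V(l)|^2. \tag{5}$$

Second, taking $V=X-A^{l_j}TX$ with $T\in\mathcal D_{s_j}$ gives $A^{l_j}(V(l),TX)\le1$. In other words, $[G(X,V(l))]_{s_j}\le A^{-l_j}$. For $T\in\mathcal D_{s_q}$ we have $[TM]_{s_j}\le[M]_{s_{\max(q,j)}}$. Writing $V(l')$ in the form (4), we obtain for all $l,l'$

$$[G(V(l'),V(l))]_{s_j}\le A^{-l_j}+\sum_{q=1}^LA^{\,l'_q-l_{\max(q,j)}}. \tag{6}$$

Let $e^j\in\mathbb Z^L$ have $q$-th coordinate $2^{j-1}$ for $q\ge j$, and zero for $q<j$. Define the successive differences

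$$W_0(l)=V(l),\qquad W_j(l)=W_{j-1}(l)-W_{j-1}(l-e^j).$$

Let $\Omega=\{l:2B^q\le l_q<3B^q\text{ for all }q\}$. We regard $w_i^j=(W_j(l)_i)_{l\in\Omega}$ as an element of the vector-valued $L_2$ space of the uniform distribution on $\Omega$.

*Property (ii).* If $v$ corresponds to $\theta$, let $z$ be the constant function $\theta$. For $T\in\mathcal D_s$, Jensen's inequality gives $\|Tv\|_\infty\le(K/s)^{1/p}$. Hence

$$|v_i-\langle w_i^0,z\rangle|\le\sum_{q=1}^LA^{3B^q}(K/s_q)^{1/p}\le\tau.$$

*Property (i).* For $j\ge1$, the tuple $W_j(l)$ is a signed sum of the $2^{j-1}$ differences $V(l-e)-V(l-e-e^j)$, where $e$ runs over the subset sums of $e^1,\dots,e^{j-1}$. Apply (5) to one such difference and average over $l\in\Omega$. The terms on the right cancel, except where the boxes $\Omega-e$ and $\Omega-e-e^j$ do not overlap. The average is therefore at most

$$2^{j-1}\sum_{q\ge j}B^{-q}\le2^jB^{-j}.$$

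It follows that $\frac1m\sum_i\|w_i^j\|^2\le8^jB^{-j}$, and this holds for $j=0$ as well. By Markov's inequality, (i) holds for all $j$ after at most $\delta m/2$ indices are discarded.

*Properties (iii) and (iv).* Let $M_j$ be the matrix of the inner products in (iii), taken over all $i,k\le m$. It is the average over $l\in\Omega$ of a signed sum of $4^{j-1}$ matrices

$$G\big(V(l-e^j-e'),\,V(l-e)\big),$$

where the coordinates of $e$ and $e'$ lie in $[0,2^{j-1}-1]$. For these matrices every exponent in (6) is at most $-1$. For $q\ge j$, this is due to the shift $e^j$. For $q<j$, and for the first term, it follows from $3B^{j-1}\le B^j<l_j-e_j$. Thus

$$[M_j]_{s_j}\le\frac{4^L(L+1)}{A}=\frac{\delta\tau^2}{4L}.$$

Consider the bipartite graph of the entries of $M_j$ that exceed $\tau^2$ in absolute value, and choose a maximal subgraph with all degrees at most $s_j$. The matrix equal to $\operatorname{sign}(M_j(i,k))/s_j$ on its edges, and zero elsewhere, belongs to $\mathcal D_{s_j}$. So the subgraph has at most $\delta ms_j/(4L)$ edges, and at most $\delta m/(2L)$ vertices of degree $s_j$. Discard the corresponding indices. By maximality, every large entry between two remaining indices belongs to the subgraph.

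Let $S_j$ keep these entries and replace the others by zero. Doing this for every $j$ discards at most $\delta m/2$ further indices, and Step 2 is proved.

We shall use Step 2 through the *perceptron* with threshold $\rho$. It is given vectors $w_k$, $k\in J$, of norm at most $\sigma$, and a target $z$. It starts with $z'=0$. As long as some $k\in J$ has $|\langle w_k,z-z'\rangle|>\rho$, it adds $\pm(\rho/\sigma^2)w_k$ to $z'$, with the sign of this inner product. Each update decreases $\|z-z'\|^2$ by at least $\rho^2/\sigma^2$. Hence there are at most $\sigma^2\|z\|^2/\rho^2$ updates, and the output satisfies $\|z'\|\le2\|z\|$.

Suppose it is run with $w_k=w_k^{j-1}$, $\sigma=\sigma_{j-1}$, $J\subset I$, and $\rho\ge\tau$. Let $h$ be the sum, over the updates, of the signed columns $\pm(\rho/\sigma_{j-1}^2)S_j(\cdot,k)$. The coefficients of the updates have absolute sum at most $\|z\|^2/\rho$, so (iii) gives

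$$\big|\langle w_i^{j-1},z\rangle-h_i-\langle w_i^j,z'\rangle\big|\le(1+\|z\|^2)\rho\qquad(i\in J). \tag{7}$$

In the next two steps we fix a height $t=2^{-a}$, where $a\ge1$ is an integer, and put

$$\kappa=\min\Big(\frac12,\frac{p-2}4\Big),\qquad\delta=\frac{2^\kappa-1}4\,t^\kappa,\qquad\Lambda=\log\frac{2K}t.$$

Call a set of vectors *$\rho$-simple* if it is disjointly $(N,\ C\Lambda N,\ e^{C\Lambda})$-coded with $N=Ct^{-2\kappa}\rho^{-2}$. None of these quantities depends on $m$.

STEP 3. There is a set $I'_t$ of at least $(1-\delta)m$ indices such that, for every $\rho\in[t^3,t]$, one can assign to each $v\in\mathcal V$ a vector $v^\rho\in\mathbb R^{I'_t}$ with

$$|v_i^\rho|\le|v_i|\qquad\text{and}\qquad|v_i^\rho-v_i|\le\rho,$$

in such a way that $\{v^\rho:v\in\mathcal V\}$ is $\rho$-simple.

PROOF: Let $L=\lceil7/\kappa\rceil$ and $c_0=3^{-L}/(2+L(1+4^L))$. Apply Step 2 with $\tau=c_0t^3$ and $B=\lceil C_0t^{-\kappa}\rceil$, and let $I'_t$ be the resulting set. Since $\delta\ge ct$ and $\kappa L\ge7$, we can choose $C_0\ge2^{L+1}$, depending only on $p$, so that $2^L\sigma_L\le\tau$. By (iv), $\log s_j\le CB^j\Lambda$.

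Let $z_0$ be the vector given by (ii). For $j=1,\dots,L$, run the perceptron on $(w_k^{j-1})_{k\in I'_t}$ with threshold $c_0\rho$ and target $z_{j-1}$. Call its output $z_j$, and the corresponding sum of columns $h^j$. Then $\|z_j\|\le2^j$, and the number of columns in $h^j$ is at most

$$N_j=\frac{C}{\delta B^{j-1}\rho^2}.$$

Add the inequalities (7), and use (ii) and $|\langle w_i^L,z_L\rangle|\le\tau$. On $I'_t$ this gives

$$\Big\|v-\sum_{j=1}^Lh^j\Big\|_\infty\le\eta:=3^{-L}\rho.$$

With the signed, scaled columns as words, the vectors $h^j$ are $(N_j,\ N_j\log2s_j,\ s_j)$-coded.

The columns for large $j$ are few but have large supports, so we trim the supports as we merge. Let $\phi_u(s)=\operatorname{sign}(s)(|s|-u)_+$, and define

$$g^{L+1}=0,\qquad g^j=\phi_{2\cdot3^{L-j}\eta}\big(g^{j+1}+h^j\big),\qquad R^j=v-\sum_{q<j}h^q.$$

By downward induction on $j$, the vector $g^{j+1}+h^j$ is within $3^{L-j}\eta$ of $R^j$ at every coordinate, and consequently

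$$\|g^j-R^j\|_\infty\le3^{L+1-j}\eta,\qquad|g_i^j|\le(|R_i^j|-\eta)_+.$$

In particular, $v^\rho=g^1$ satisfies the two required inequalities. Also, $g^j$ has support size at most

$$r_j=K\eta^{-p}+\sum_{q<j}N_qs_q,\qquad\text{where }\ \log r_j\le CB^{j-1}\Lambda.$$

Now apply Step 1(b) to $g^{j+1}$ and $h^j$, with $r=\max(r_{j+1},s_j)$, for $j=L,\dots,1$. At stage $j$ there are at most $\sum_{q\ge j}N_q\le2N_j$ words, and the total length increases by at most

$$CN_jB^j\Lambda\le\frac{CB\Lambda}{\delta\rho^2}\le C\Lambda t^{-2\kappa}\rho^{-2}.$$

The number of stages depends only on $p$, and $r_1\le e^{C\Lambda}$. Hence the vectors $g^1$ form a $\rho$-simple set.

STEP 4. There is a set $I_t\subset I'_t$ of at least $(1-2\delta)m$ indices on which the conclusion of Step 3 also holds for $\rho\in[t^3/K,\,t^3)$, except that $|v_i^\rho-v_i|\le\rho$ is asserted only when $|v_i|>t$.

PROOF: By Step 3, $v^{t/4}$ is a sum of at most $N_0=Ct^{-3}$ disjointly supported words of total length at most $C\Lambda N_0$. Apply Step 2 afresh, with $L=1$, $B=\lceil N_0\rceil+4$, the same $\delta$, and $\tau=t^3/(8K)$. Write $S=S_1$ and $s=s_1$, so that $\log s\le C\Lambda N_0$. Let $I_t$ be the intersection of the new index set with $I'_t$, and restrict everything to $I_t$. The support $E$ of $v^{t/4}$ contains all $i\in I_t$ with $|v_i|>t$.

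Enlarge the support $E_h$ of each word to

$$\bar E_h=E_h\cup\{i:S(i,k)\ne0\text{ for some }k\in E_h\}.$$

By (iv), this multiplies the sizes of the supports, and the sums in (3), by at most $s+1$. After adding $\log(s+1)$ to each length, we may apply Step 1(a) to the sets $\bar E_h$.

The words of $v^{t/4}$ then split into at most $N_0$ connected components. These are clusters of total length at most $C\Lambda N_0^2\le C\Lambda\rho^{-2}$. The sets $E_{\mathcal C}=\bigcup_{h\in\mathcal C}E_h$ partition $E$ and have size at most $e^{C\Lambda}$. Moreover, $S(i,k)=0$ whenever $i$ and $k$ lie in different parts.

Let $z$ be given by (ii). Run the perceptron on $(w_k^0)_{k\in E}$ with target $z$, obtaining $z'$ and a sum of columns $h$. Then, for each component $\mathcal C$, run it on $(w_k^1)_{k\in E_{\mathcal C}}$ with target $z'$, obtaining $z_{\mathcal C}$. All runs use the threshold $\rho/8$. The total number of updates is at most

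$$\frac{C(\sigma_0^2+N_0\sigma_1^2)}{\rho^2}\le\frac{C}{\delta\rho^2}.$$

By (ii) and (7),

$$\big|v_i-h_i-\langle w_i^1,z_{\mathcal C}\rangle\big|\le\rho/2\qquad(i\in E_{\mathcal C}).$$

Put $v_i^\rho=\phi_{\rho/2}(h_i+\langle w_i^1,z_{\mathcal C}\rangle)$ on $E_{\mathcal C}$, and $v_i^\rho=0$ outside $E$. This vector satisfies the required inequalities.

Since $S$ vanishes between different parts, the restriction of $v^\rho$ to $E_{\mathcal C}$ is determined by $\mathcal C$ and the list of updates with indices in $E_{\mathcal C}$. An entry of the list records an index, a sign, and which of the two kinds of run it belongs to. So it has $4|E_{\mathcal C}|$ possible values.

Take these restrictions as words, and give a word with a list of $u$ entries the length

$$\ell(\mathcal C)+(u+1)\log(8|E_{\mathcal C}|).$$

Summing first over lists and then over clusters verifies (3). The total length used for $v^\rho$ is at most $C\Lambda/(\delta\rho^2)$, as required.

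STEP 5. If $m\ge64$ and $\pi\in\mathbb R^m$, there is a $y\in[-1,1]^m$, orthogonal to $\pi$ and with at least $m/8$ coordinates equal to $-1$, such that

$$\Big|\sum_iy_i|v_i|^p\Big|\le C\sqrt{K\log^3(2K)}\qquad\text{for all }v\in\mathcal V. \tag{8}$$

PROOF: Let $I=\bigcap_tI_t$, over all heights $t=2^{-a}$. The numbers $2\delta$ sum to $1/2$, so $|I|\ge m/2$. We set $y=0$ outside $I$ and restrict all vectors to $I$.

For $|s|\le1$ we have $|s|^p=\sum_t\psi_t(s)$, where

$$\psi_t(s)=\min(|s|,2t)^p-\min(|s|,t)^p.$$

The function $\psi_t$ vanishes on $[-t,t]$, is bounded by $Ct^p$, and has Lipschitz constant at most $Ct^{p-1}$.

Let $\rho_b=2^{-b}t$ for $0\le b\le b^*=\lfloor\log_2(K/t^2)\rfloor$, and define

$$\Delta_{t,0}=\psi_t(v^{\rho_0}),\qquad\Delta_{t,b}=\psi_t(v^{\rho_b})-\psi_t(v^{\rho_{b-1}}).$$

These vectors are supported on $\{i:|v_i|>t\}$, which has at most $Kt^{-p}$ elements. Steps 3 and 4 therefore give

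$$\|\Delta_{t,b}\|_2\le C\sqrt K\,t^{p/2-1}\rho_b,\qquad\Big\|\psi_t(v)-\sum_{b\le b^*}\Delta_{t,b}\Big\|_1\le Ct^2. \tag{9}$$

By Step 1(b), the vectors $\Delta_{t,b}$ form a $\rho_b$-simple set as $v$ ranges over $\mathcal V$.

We use the following theorem of Lovett and Meka (2015). Suppose that vectors $h\in\mathbb R^I$ are given thresholds $c_h\ge0$ with $\sum_he^{-c_h^2/16}\le|I|/16$. Then there is a $y\in[-1,1]^I$, with at least half of its coordinates equal to $\pm1$, such that $|\langle y,h\rangle|\le c_h\|h\|_2$ for all $h$. (Their statement has finitely many vectors, and coordinates arbitrarily close to $\pm1$. The countable form used here follows by compactness.)

To each word $h$ in the code belonging to $t=2^{-a}$ and $b$, assign

$$c_h^2=16\,(\ell(h)+a+b+5),$$

and give $\pi$ the threshold zero. By (3), $\sum_he^{-\ell(h)}\le|I|$ within each code. The sum in the hypothesis is thus at most

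$$1+|I|\sum_{a\ge1,\,b\ge0}e^{-a-b-5}\le\frac{|I|}{16}.$$

Take the resulting $y$, and change its sign if necessary so that at least $|I|/4\ge m/8$ coordinates equal $-1$.

The words making up $\Delta_{t,b}$ have disjoint supports, and $a+b+5\le C\Lambda$. By the Cauchy–Schwarz inequality and (9),

$$|\langle y,\Delta_{t,b}\rangle|\le\Big(\sum_hc_h^2\Big)^{1/2}\|\Delta_{t,b}\|_2\le C\sqrt{K\Lambda}\;t^{p/2-1-\kappa}\le C\sqrt{K\Lambda}\;t^\kappa,$$

where the sum runs over those words. There are at most $C\Lambda$ values of $b$. So the left side of (8) is at most

$$C\sum_t\Big(\sqrt K\,t^\kappa\log^{3/2}\frac{2K}t+t^2\Big)\le C\sqrt{K\log^3(2K)}.$$

STEP 6. If $R$ is a probability distribution on $m\ge128/\nu$ points of $\mathcal X$, then there is a probability distribution $R'$ on at most $19m/20$ of these points such that, for all $f\in\mathcal F_p$,

$$|R'(f)-R(f)|\le\gamma_m\,(R(f)+\nu),\qquad\gamma_m=C\sqrt{\frac{\log^3(m\nu)}{m\nu}}.$$

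PROOF: Let $\pi_i$ be the mass of $x_i$. The $\lfloor m/2\rfloor$ lightest points have $\pi_i\le2/m$. Apply Step 5 to the corresponding vectors $(m\pi_i/2)^{1/p}x_i$, with $K=m\nu/2$ and with $\pi$ the vector of their masses. Replace these masses by $\pi_i(1+y_i)$. The total mass is unchanged, and at least $m/20$ points disappear.

By scaling $\theta$ down when necessary, (8) gives, for every $\|\theta\|\le1$,

$$\Big|\sum_iy_i|v_i|^p\Big|\le C\sqrt{\frac{\log^3(2K)}K}\ \max\Big(K,\sum_i|v_i|^p\Big).$$

The left side equals $(m/2)|R'(f_\theta)-R(f_\theta)|$, and the maximum is at most $(m/2)(R(f_\theta)+\nu)$. This proves Step 6.

We can now finish the proof of the theorem. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991) show that the empirical distribution $P_M$ of $M$ independent points satisfies

$$\mathbf E\sup_{f\in\mathcal F_p}|P_M(f)-P(f)|\le\frac{4p}{\sqrt M}.$$

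Choose a sample for which this supremum is at most $\beta\nu/4$. Put $n_0=C_p\,\nu^{-1}\beta^{-2}\log^3(2/\beta)$, and apply Step 6 repeatedly until at most $n_0$ points remain. Call the result $Q$.

The support sizes $m$ at which Step 6 is applied exceed $n_0$ and decrease geometrically. The corresponding $\gamma_m$ therefore sum to at most $C\gamma_{n_0}$, which is at most $\beta/8$ if $C_p$ is large enough. Each application multiplies $R(f)+\nu$ by a factor in $[1-\gamma_m,1+\gamma_m]$. Hence

$$|Q(f)-P_M(f)|\le\frac\beta4\,(P_M(f)+\nu),$$

and (1) follows. □

**Remark.** Apart from the factor $\log^3(2/\beta)$, the size in Theorem 1 cannot be reduced. Let $M=\lfloor1/\nu\rfloor$, take orthonormal vectors $e_{a,j}$, and let $P$ be uniform on the points $(e_{a,0}+e_{a,j})/\sqrt2$, for $1\le a\le M$ and $1\le j\le k$. If $Q$ is supported on at most half of these points, then for some $a$ the set $J$ of unused indices $j$ has at least $k/2$ elements. Consider

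$$\theta_\pm=\frac1{\sqrt2}\Big(e_{a,0}\pm\frac1{\sqrt k}\sum_{j\in J}e_{a,j}\Big).$$

The two functions $f_{\theta_\pm}$ have the same average under $Q$. Their means are at most $1/M$ and differ by at least $2^{-p}/(M\sqrt k)$. This contradicts (1) if $k<(2^{p+2}\beta)^{-2}$. So $c/(\nu\beta^2)$ points are needed for small $\beta$. We do not know whether any power of $\log(2/\beta)$ is necessary. □

**Remark.** Independent sampling cannot attain the size in Theorem 1. Let $P$ be uniform on $\lfloor1/(2\nu)\rfloor$ orthonormal vectors, and let $\beta=1/2$. Then (1) forces $Q$ to charge every one of them. This takes at least order $\nu^{-1}\log(1/\nu)$ independent draws from any fixed distribution. □

In finite dimension, a change of density removes the offset $\nu$.

**Corollary 1** *Let $p>2$ and $\epsilon\in(0,1)$. For every $d$-dimensional subspace $E$ of $L_p(\mu)$, there are points and nonnegative weights satisfying (2) with*

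$$n\le C_p\,\frac{d^{p/2}}{\epsilon^2}\log^3\frac2\epsilon.$$

*In particular, $E$ embeds with distortion $1+\epsilon$ in $\ell_p^n$ for an $n$ of this order.*

**Proof.** By a theorem of Lewis (1978), $E$ has a basis $g_1,\dots,g_d$ such that $F=(\sum_jg_j^2)^{1/2}$ satisfies

$$\int F^{p-2}\Big(\sum_j\theta_jg_j\Big)^2d\mu=\frac{\|\theta\|^2}d\qquad\text{for all }\theta\in\mathbb R^d.$$

In particular, $F^p\,d\mu$ is a probability measure. Let $P$ be its image under the map $(g_1,\dots,g_d)/F$ into the unit sphere.

For $\|\theta\|=1$ and $g=\sum_j\theta_jg_j$, Jensen's inequality gives

$$\int|g|^p\,d\mu=P(f_\theta)\ge\Big(\int\langle\theta,x\rangle^2\,dP(x)\Big)^{p/2}=d^{-p/2}.$$

Apply Theorem 1 with $\nu=d^{-p/2}$ and $\beta=\epsilon/2$. Then $|Q(f_\theta)-P(f_\theta)|\le\epsilon P(f_\theta)$ for all unit vectors $\theta$. The atoms of $Q$ may be taken to be images of points $\omega_i$ with $F(\omega_i)>0$. By homogeneity, (2) holds with $\lambda_i=q_i/F(\omega_i)^p$. □

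**Remark.** The order $d^{p/2}$ is optimal even among arbitrary linear embeddings, by the following classical argument. The span of $d$ independent Gaussian variables in $L_p$ is isometric to Euclidean space. Suppose that

$$\tfrac12\|\theta\|^p\le\sum_{i\le n}|\langle a_i,\theta\rangle|^p\le\tfrac32\|\theta\|^p\qquad\text{for all }\theta\in\mathbb R^d.$$

The upper bound gives $\|a_i\|^p\le3/2$ for each $i$. Averaging the lower bound over a standard Gaussian $\theta$ then gives $d^{p/2}\le Cn$. □

**Remark.** Corollary 1 also holds for complex subspaces. Apply it to the real space $\{\operatorname{Re}g:g\in E\}$, and note that $|g|^p$ is a constant multiple of the average of $|\operatorname{Re}(e^{i\alpha}g)|^p$ over $\alpha\in[0,2\pi]$. □

## 3 Application to regression

Let $(X,Y)$ have a given distribution, for instance the empirical distribution of a large training set. For $p>2$ and a nonempty parameter set $\Theta$, put

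$$L(\theta)=\mathbf E|Y-\langle\theta,X\rangle|^p,\qquad L^*=\inf_{\theta\in\Theta}L(\theta).$$

For examples $(x_i,y_i)$ with weights $\lambda_i\ge0$, let $\theta_n$ denote any minimizer over $\Theta$ of

$$L_n(\theta)=\sum_{i=1}^n\lambda_i|y_i-\langle\theta,x_i\rangle|^p.$$

**Theorem 2** *Let $\epsilon\in(0,1)$.*

*(a) Suppose that $X\in\mathbb R^d$ and that $X$ and $Y$ have finite $p$-th moments. There is a weighted sample of size at most $C_p\,d^{p/2}\epsilon^{-2}\log^3(2/\epsilon)$, not depending on $\Theta$, for which $L(\theta_n)\le(1+\epsilon)L^*$.*

*(b) Suppose that $X\in\mathcal X$, $|Y|\le1$, and $\Theta\subset\mathcal X$. There is a weighted sample of size at most*

$$C_p\,\frac{L^*+\epsilon}{\epsilon^2}\,\log^3\Big(2+\frac{L^*}\epsilon\Big)$$

*for which $L(\theta_n)\le L^*+\epsilon$.*

**Proof.** For (a), apply Corollary 1, with $\epsilon/3$, to the span of $Y$ and the coordinates of $X$. Then

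$$(1-\epsilon/3)L(\theta_n)\le L_n(\theta_n)\le(1+\epsilon/3)L^*,$$

which gives the claim.

For (b), the loss equals $2^pf_{\theta'}(X')$, where $\theta'=(\theta,-1)/\sqrt2$ and $X'=(X,Y)/\sqrt2$. Put $u=L^*+\epsilon$, and apply Theorem 1 with $\nu=2^{-p-1}u\le1$ and $\beta=\epsilon/(8u)$. The sample has the stated size, and $|L_n(\theta)-L(\theta)|\le\beta(L(\theta)+u)$ on $\Theta$. Consequently,

$$(1-\beta)(L(\theta_n)+u)\le L_n(\theta_n)+u\le(1+\beta)(L^*+u).$$

Hence $L(\theta_n)-L^*\le4\beta u/(1-\beta)\le\epsilon$. □

**Remark.** The sample size in Theorem 2 of Bartlett and Lugosi (1999) is of order $(L^*+\epsilon)/\epsilon^2$ times the logarithm of a $d_\infty$ covering number. In (b) the covering number has disappeared, and order $1/\epsilon$ examples suffice in any dimension whenever $L^*=O(\epsilon)$. Their examples are independent, whereas ours are selected with knowledge of the distribution. Theorem 2 thus describes how far a training set can be compressed after it has been observed. □

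## References

Bartlett, P. and Lugosi, G. (1999). An inequality for uniform deviations of sample averages from their means. *Statistics and Probability Letters*, 44:55–62.

Batson, J., Spielman, D., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41:1704–1721.

Bennett, G., Dor, L., Goodman, V., Johnson, W., and Newman, C. (1977). On uncomplemented subspaces of $L_p$, $1<p<2$. *Israel Journal of Mathematics*, 26:178–187.

Bourgain, J., Lindenstrauss, J., and Milman, V. (1989). Approximation of zonoids by zonotopes. *Acta Mathematica*, 162:73–141.

Haussler, D. (1992). Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 100:78–150.

Johnson, W. and Schechtman, G. (2001). Finite dimensional subspaces of $L_p$. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 837–870. North-Holland, Amsterdam.

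Kotecký, R. and Preiss, D. (1986). Cluster expansion for abstract polymer models. *Communications in Mathematical Physics*, 103:491–498.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer-Verlag, Berlin.

Lewis, D. (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63:207–212.

*Linear-size simultaneous equal-weight sampling discretization in $L_p$ for $0<p\le2$* (2026). Preprint, arXiv:2612.13781.

Lovett, S. and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 44:1573–1582.

Pollard, D. (1986). Rates of uniform almost sure convergence for empirical processes indexed by unbounded classes of functions. Manuscript.

Reis, V. and Rothvoss, T. (2020). Linear size sparsifier and the geometry of the operator norm ball. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

Reis, V. and Rothvoss, T. (2026). Linear-size $\ell_1$ sparsifiers. Preprint, arXiv:2606.28147.

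Schechtman, G. (1987). More on embedding subspaces of $L_p$ in $\ell_r^n$. *Compositio Mathematica*, 61:159–169.

Schechtman, G. (2011). Tight embedding of subspaces of $L_p$ in $\ell_p^n$ for even $p$. *Proceedings of the American Mathematical Society*, 139:4419–4421.

Vapnik, V. and Chervonenkis, A. (1974). *Theory of Pattern Recognition.* Nauka, Moscow. (In Russian.)

Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2:527–550.
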